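# Near-Optimal Replenishment in Assemble-to-Order Systems with FCFS Allocation and a Bounded Holding-to-Backorder Cost Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bolandnazar, Huh, McCormick and Murota showed that the cost of a base-stock policy in an assemble-to-order (ATO) system with first-come, first-served (FCFS) allocation, although submodular, need not be L$^\natural$-convex. We use submodularity to optimize approximately over all dynamic replenishment policies. Assume FCFS allocation, and that the holding cost rate of each order's components is at most $\kappa$ times its backorder cost rate. For fixed $\kappa$ and $\varepsilon$, we give a randomized policy whose expected finite-horizon cost is within a factor $1+\varepsilon$ of optimal. The result allows any bill of materials, deterministic item-dependent lead times and capacities, and any bounded exogenous demand process that can be simulated given its past. The expected running time is polynomial in the number of items, the horizon, the total demand and the largest (integer) cost rate. Random lead times that do not cross are allowed at the price of a small additive error. We also prove a long-run average version for Poisson demand and deterministic lead times. The main tool is an approximation scheme for minimizing an increasing plus a decreasing submodular function over arbitrarily many stochastic stages.

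**Key words:** inventory/production: assemble-to-order, correlated demand; optimization: submodularity, multistage stochastic programming, approximation schemes.

## 1 Introduction

In the assemble-to-order (ATO) system of Lu and Song (2005), a firm stocks *items* $i=1,\dots,m$, and each customer *order* asks for several of them. Items are allocated first-come, first-served (FCFS). An order that cannot be completed is backlogged, and the units already assigned to it stay *earmarked* until the rest arrive. Lu and Song minimize cost over base-stock policies. Bolandnazar et al. (2015, 2019) found that this cost function is not always L$^\natural$-convex. Their 2015 report observes that it is still submodular, so that the representation of Birkhoff (1937) yields the best base-stock levels in pseudopolynomial time.

The best base-stock policy is in general not the best policy. With unequal lead times, the replenishment of one item should depend on the pipelines of the others, even for a single product (Rosling 1989). With correlated demands it should also depend on forecasts. The state of the dynamic program then includes every pipeline, the sequence of backlogged orders, and the demand history. We ask whether the lattice structure created by FCFS makes this full problem tractable.

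Our model has periods $1,\dots,T$ and a random *scenario* $\xi=(\xi_1,\dots,\xi_{T+1})$, whose law does not depend on our decisions. The period-$t$ replenishment is chosen knowing $\xi_1,\dots,\xi_t$. The law of $\xi$ is accessed only through a *simulator*, which takes such a history and returns a scenario from the conditional distribution.

The scenario lists the orders in FCFS sequence. Order $o$ has an arrival period $a_o$ and a backorder cost rate $b_o$, and it may ask for any nonempty collection of units. At most $U$ units of each item are demanded in total. Under FCFS, the $n$-th unit of item $i$ to be supplied, written $(i,n)$, meets the $n$-th unit of demand for $i$. Thus the scenario alone determines the set $K_o$ of units assigned to order $o$.

Let $y_{i0}\le U$ be the initial stock of item $i$, and let $y_{it}$ be this stock plus all replenishments placed in periods $1,\dots,t$. A *plan* $y$ is an integer array with
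$$0\le y_{it}-y_{i,t-1}\le c_{it},$$
where the capacities $c_{it}$ are given nonnegative integers. Nothing is lost by requiring $y_{it}\le U$, so $c_{it}=U$ represents the uncapacitated case.

The scenario also specifies the last period $\sigma_i(s)\in\{0,\dots,s\}$ whose replenishment of item $i$ has been delivered by period $s$. We assume that $\sigma_i(s)$ is nondecreasing in $s$, so lead times may be random but do not cross. A deterministic lead time $L_i$ means $\sigma_i(s)=\max\{s-L_i,0\}$. Order $o$ is backlogged in period $s\ge a_o$ if $n>y_{i,\sigma_i(s)}$ for some $(i,n)\in K_o$.

Each unit of item $i$ in stock, earmarked or not, costs $h_i$ per period. Put $h(K_o)=\sum_{(i,n)\in K_o}h_i$ and $\tilde b_o=b_o+h(K_o)$. The total holding and backorder cost is

$$C(y)=\sum_{s=1}^T\Big[\sum_i h_i\,y_{i,\sigma_i(s)}-\sum_{o:\,a_o\le s}h(K_o)+\sum_{o\text{ backlogged in }s}\tilde b_o\Big].\tag{1}$$

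Let $\mathrm{OPT}$ be the infimum of $\mathsf E\,C(y)$ over all non-anticipating replenishment policies. We assume that all $h_i$ and $b_o$ are integers in $[1,\Gamma]$, and that

$$h(K_o)\le\kappa\,b_o\quad\text{for every order }o.\tag{2}$$

For example, $\kappa=1$ says that keeping a customer waiting costs at least as much as holding that customer's components. We write $\gamma=1+\kappa$ and take $\varepsilon,\delta\in(0,1/2]$. Running times count arithmetic operations, random draws and simulator calls.

**Theorem 1.1.** *In the FCFS model above, under (2), there is a randomized non-anticipating policy with expected cost at most $(1+\varepsilon)\mathrm{OPT}+\delta$ and expected running time*
$$\big(mTU\Gamma\gamma/(\varepsilon\delta)\big)^{O(\gamma^2/\varepsilon^2)}.$$
*If lead times are deterministic, there is such a policy with expected cost at most $(1+\varepsilon)\mathrm{OPT}$ and expected running time $(mTU\Gamma\gamma/\varepsilon)^{O(\gamma^2/\varepsilon^2)}$.*

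The exponent does not depend on the number of items, the number or size of the products, the lead times, or the horizon. The guarantee is for the true cost (1). Dropping the policy-independent middle term of (1) would make a relative guarantee much weaker.

Our second result is for the continuous-time model of Lu and Song with deterministic lead times and no capacities. Orders of type $K\subseteq\{1,\dots,m\}$ arrive in independent Poisson streams, the lead times $L_i$ are positive integers, and the system starts empty. Let $\lambda_i$ be the demand rate of item $i$. Let $W\ge2$ be an upper bound on $m$, the number of order types, $\Gamma$, the total arrival rate, and every $L_i$ and $1/\lambda_i$. Let $C^*$ be the infimum of the long-run average expected cost, taken as a limit superior, over all non-anticipating replenishment policies.

**Theorem 1.2.** *In this Poisson model, with FCFS allocation and under (2), there is a randomized policy with long-run average cost at most $(1+\varepsilon)C^*$. Its expected computation per unit of time is $(W\gamma/\varepsilon)^{O(\gamma^2/\varepsilon^2)}$.*

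Both theorems come from one algorithm, whose simplest case does not involve inventory. Let $E$ be a set of $N$ elements. Each $e\in E$ has a period $t(e)$ in which we must accept or reject it, knowing $\xi_1,\dots,\xi_{t(e)}$. We call the resulting random set of accepted elements *adapted*. Recall that a set function is *submodular* if the marginal value of each element is nonincreasing in the set to which it is added.

**Theorem 1.3.** *Suppose that each scenario determines nondecreasing submodular functions $H,G:2^E\to\{0,1,\dots,M\}$ with $G(\emptyset)=0$. Given a simulator and value oracles, we can construct an adapted set $S$ in expected time $(NM/(\varepsilon\delta))^{O(1/\varepsilon^2)}$ such that*
$$\mathsf E[H(S)+G(E\setminus S)]\le(1+\varepsilon)\,\mathsf E[H(S^*)+G(E\setminus S^*)]+\delta$$
*for every adapted set $S^*$.*

The closest inventory results for general demand processes are the cost-balancing policies. They give a factor of 2 for one item (Levi et al. 2007), also with capacities (Levi et al. 2008), and constant factors for serial and single-product assembly systems (Levi et al. 2017). Halman et al. (2009) give a fully polynomial scheme for one item with independent demands. For multi-product ATO systems with unequal lead times, Reiman et al. (2016) bound the loss of a base-stock policy in terms of the ratio of lead times, and Reiman et al. (2023) prove asymptotic optimality as lead times grow. Those two papers also optimize the allocation, so their benchmark differs from ours. We know of no earlier polynomial-time approximation scheme for dynamic replenishment with a general bill of materials.

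In multistage stochastic optimization, the schemes of Swamy and Shmoys (2012) need a fixed number of stages. Nested simulation whose depth does not depend on the horizon was developed by Chen and Goldberg (2018) for optimal stopping, and by Cetin et al. (2025) and Zhang and Jaillet (2025) for packing and convex problems. The nearest of these results to Theorem 1.3 is that of Cetin et al. for bipartite independent set. It assumes bounded degrees and has an additive error proportional to the horizon. Theorem 1.3 needs no sparsity, and only the relative error enters its exponent.

Several other ingredients are known. A single pass of our algorithm is a randomized form of cost balancing, with a coin like the one Pitt (1985) uses for vertex cover. We toss this coin by the Bernoulli race of Dughmi et al. (2021). In deterministic settings, $O(1/\varepsilon^2)$ simple rounds are used to approximate bipartite matching (Kapralov 2013, Assadi et al. 2021) and matroid intersection (Blikstad and Tu 2024). What we add is a schedule of passes whose analysis needs only conditional expectations, and a way to handle earmarked stock, whose cost is neither increasing nor decreasing in the plan.

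Section 2 rewrites the ATO problem in terms of set functions. Section 3 gives the algorithm and proves Theorems 1.1 and 1.3. Section 4 proves Theorem 1.2, and Section 5 discusses the assumptions.

## 2 A Submodular Formulation

We apply the Birkhoff representation to entire plans. Let
$$E=\{(i,n,t):1\le i\le m,\ 1\le n\le U,\ 1\le t\le T\},\qquad N=mUT.$$
The element $(i,n,t)$ is decided in period $t$. A plan $y$ corresponds to the set $S(y)=\{(i,n,t)\in E:n\le y_{it}\}$.

We also need to turn an arbitrary $S\subseteq E$ into a plan. Let $\bar y_{it}(S)$ be the maximum of $y_{i0}$ and all $n$ such that $(i,n,t')\in S$ for some $t'\le t$. Write $c_i(t',t]=\sum_{t'<\tau\le t}c_{i\tau}$, and define

$$y_{it}(S)=\min_{0\le t'\le t}\big\{\bar y_{it'}(S)+c_i(t',t]\big\}.\tag{3}$$

Equivalently, $y_{it}(S)=\min\{\bar y_{it}(S),\,y_{i,t-1}(S)+c_{it}\}$. Hence $y(S)$ is a plan and $y(S)\le\bar y(S)$. The maps $y\mapsto S(y)$ and $S\mapsto y(S)$ both preserve non-anticipativity.

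Fix a scenario. A *claim* is a pair $(o,s)$ with $a_o\le s\le T$. It is *attainable* if $n\le y_{i0}+c_i(0,\sigma_i(s)]$ for all $(i,n)\in K_o$. The decisions needed to meet it are
$$R_{os}=E\cap\big\{\big(i,\ n-c_i(t,\sigma_i(s)],\ t\big):(i,n)\in K_o,\ 1\le t\le\sigma_i(s)\big\}.$$
This way of tracing a shortage back through the capacities follows Levi et al. (2008). A set $B\subseteq E$ *blocks* a claim if the claim is unattainable or $R_{os}\cap B\ne\emptyset$.

A *stock pair* is a pair $((i,n),s)$ with $1\le n\le U$ and $1\le s\le T$, and it has weight $h_i$. It is *covered* by $S$ if $n\le\bar y_{i,\sigma_i(s)}(S)$. It *belongs* to the claim $(o,s)$ if $(i,n)\in K_o$, so it belongs to at most one claim. Let $P_B(S)$ be the total weight of the pairs covered by $S$ that belong either to no claim or to a claim blocked by $B$. Thus $P_B$ charges for earmarked stock only where $B$ predicts a backlog. Define

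$$f(S)=P_{E\setminus S}(S)+\sum_{(o,s)\text{ blocked by }E\setminus S}b_o.\tag{4}$$

**Proposition 2.1.** *We have $C(y(S))\le f(S)$ for every $S\subseteq E$, and $f(S(y))=C(y)$ for every plan $y$. Hence the infimum of $\mathsf E f(S)$ over adapted sets is $\mathrm{OPT}$.*

*Proof.* Suppose that $E\setminus S$ does not block $(o,s)$, and let $(i,n)\in K_o$. Take $t=\sigma_i(s)$ in (3). The term with $t'=0$ is at least $n$ by attainability, and the other terms are at least $n$ because $R_{os}\subseteq S$. So $o$ is not backlogged in period $s$ under $y(S)$, and $S$ covers every pair belonging to $(o,s)$. It follows that
$$f(S)=\sum_{s,i}h_i\,\bar y_{i,\sigma_i(s)}(S)-\sum_{\text{claims }(o,s)}h(K_o)+\sum_{(o,s)\text{ blocked by }E\setminus S}\tilde b_o .$$
Comparing this with (1) term by term gives $C(y(S))\le f(S)$.

Now let $S=S(y)$, so that $\bar y(S)=y(S)=y$. If $o$ is not backlogged in period $s\ge a_o$, the capacity constraints give $y_{it}\ge n-c_i(t,\sigma_i(s)]$ for all $(i,n)\in K_o$ and $0\le t\le\sigma_i(s)$. Thus $E\setminus S$ does not block $(o,s)$. The blocked claims are therefore exactly the backlogs, and equality holds. □

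Next we separate $f$ into increasing and decreasing parts. With $\sum'$ ranging over the attainable claims blocked by $B$, put
$$H_B(S)=P_B(S)+\sum_{(o,s)\text{ unattainable}}b_o,\qquad G(B)={\sum}'\,\tilde b_o,\qquad\Theta(B)={\sum}'\,h(K_o).$$

**Proposition 2.2.** *Let $M=3N\Gamma$. Under (2), the following hold in every scenario.*

*(a) The functions $G$ and $H_B$, for every $B$, are nondecreasing and submodular, take nonnegative integer values, and satisfy $G(\emptyset)=0$. A marginal value of $H_B$ plus a marginal value of $G$ is at most $M$.*

*(b) For all $B\subseteq E$, we have $0\le\Theta(B)\le(1-1/\gamma)\,G(B)$.*

*(c) For all $B,S\subseteq E$,*
$$H_B(S)+G(B\setminus S)\ \le\ f(S)+\Theta(B)\ \le\ H_B(S)+G(E\setminus S).$$

*Proof.* Each of $G$ and $H_B$ is a nonnegative constant plus a nonnegative combination of indicators that the argument meets a fixed set. Such indicators are nondecreasing and submodular. The stock pairs have total weight at most $N\Gamma$. The sets $K_o$ are nonempty and disjoint, so $G\le2N\Gamma$. This proves (a). Part (b) holds term by term, by (2).

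For (c), unattainable claims and pairs that belong to no attainable claim contribute equally to the three expressions. Consider an attainable claim. Write $R=R_{os}$, $b=b_o$ and $h=h(K_o)$, and let $\eta\le h$ be the weight of its pairs covered by $S$. We saw above that $\eta=h$ when $R\subseteq S$. The claim and its pairs contribute as follows.

| Case | Left | Middle | Right |
|---|---|---|---|
| $R\cap B=\emptyset,\ R\subseteq S$ | $0$ | $0$ | $0$ |
| $R\cap B=\emptyset,\ R\not\subseteq S$ | $0$ | $b+\eta$ | $b+h$ |
| $R\cap B\ne\emptyset,\ R\subseteq S$ | $h$ | $h$ | $h$ |
| $R\cap B\ne\emptyset,\ R\not\subseteq S$ | at most $\eta+b+h$ | $\eta+b+h$ | $\eta+b+h$ |

Both inequalities hold in each case. □

## 3 An Algorithm

Sections 3.1–3.3 apply to any scenario-dependent functions $f,H_B,G,\Theta$ that satisfy (a)–(c) of Proposition 2.2 for some $M$ and some $\gamma\ge1$. Taking $B=E\setminus S$ in the left inequality of (c), and using (b), gives

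$$G(E\setminus S)\le\gamma f(S).\tag{5}$$

In particular $f\ge0$. We number the elements $1,\dots,N$ in nondecreasing order of period, and write $[e]=\{1,\dots,e\}$.

### 3.1 The Band Algorithm

Fix integers $d\ge\max\{\gamma,2\}$ and $\ell\ge1$. The algorithm builds one adapted set $S_p$ for each of the $d^3$ *cells* of the band
$$\mathcal P=\{p=(r,j):1\le j\le d^2,\ j\le r\le j+d-1\}.$$
We call $r$ the *row* of the cell, $j$ its *column*, and $r+j$ its *generation*. Cells in a column will share the cost of accepting elements, and cells in a row will share the cost of rejecting them.

Let $B_r$ be the set of elements rejected by at least one cell of row $r$, with $B_0=\emptyset$. Column $j$ uses the function $H_j:=H_{B_{j-1}}$. For $p=(r,j)$ and $e\in E$, define
$$A_{p,e}=\big([e-1]\cap S_p\big)\cup\bigcup_{r'<r}S_{(r',j)},\qquad B_{p,e}=\big([e-1]\setminus S_p\big)\cup\bigcup_{j'<j}\big(E\setminus S_{(r,j')}\big),$$
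where the unions range over cells of $\mathcal P$. The marginal costs of accepting and rejecting $e$ are
$$\alpha_{p,e}=H_j(A_{p,e}\cup\{e\})-H_j(A_{p,e}),\qquad\beta_{p,e}=G(B_{p,e}\cup\{e\})-G(B_{p,e}).$$

Every cell of row $j-1$ has generation at most $2j-2<r+j$. Therefore $\alpha_{p,e}$ and $\beta_{p,e}$ are determined by $\xi$, the complete sets of earlier generations, and $S_p\cap[e-1]$. They depend on the future, so cell $p$ cannot observe them when it decides $e$. It uses only the information $I_{p,e}$, which consists of:

- the history $\xi_1,\dots,\xi_{t(e)}$;
- the sets $S_{p'}\cap[e]$ for all cells $p'$ of earlier generations;
- its own past decisions $S_p\cap[e-1]$.

The following two procedures take $I_{p,e}$ as input. They are defined by recursion on the generation, and every call uses fresh randomness.

**Trial$(p,e)$.** Draw a scenario $\xi'$ from the simulator, given $\xi_1,\dots,\xi_{t(e)}$. Make temporary copies of the sets of earlier generations. Extend them over $e+1,\dots,N$ by calling Decide in scenario $\xi'$, element by element, and for each element in order of generation. Return the resulting values $(\alpha',\beta')$ of $(\alpha_{p,e},\beta_{p,e})$.

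**Decide$(p,e)$.**

*Step 1:* Run Trial$(p,e)$ $\ell$ times. If every trial returns $(0,0)$, reject $e$ and stop.

*Step 2:* Run a new trial, with result $(\alpha',\beta')$. With probability $\beta'/M$ accept $e$ and stop. With probability $\alpha'/M$ reject $e$ and stop. With the remaining probability, repeat Step 2.

The *Band Algorithm* first picks one cell uniformly at random. For $e=1,\dots,N$, in period $t(e)$, it calls Decide$(p,e)$ for all cells in order of generation. It carries out the decision of the chosen cell, so its output is adapted.

### 3.2 Balancing by Simulation

Define the costs actually incurred by cell $p$ at element $e$ as
$$u_{p,e}=\alpha_{p,e}\mathbf 1\{e\in S_p\},\qquad v_{p,e}=\beta_{p,e}\mathbf 1\{e\notin S_p\}.$$
The next proposition shows that they nearly balance.

**Proposition 3.1.** *We have $\mathsf E[v_{p,e}-u_{p,e}\mid I_{p,e}]\ge0$ and*
$$\Delta_{p,e}:=\mathsf E[v_{p,e}-u_{p,e}]\le\frac M\ell\,\mathsf P(\alpha_{p,e}=\beta_{p,e}=0).\tag{6}$$
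*The Band Algorithm uses $(\ell MNd)^{O(d^2)}$ operations, simulator calls and function evaluations in expectation.*

*Proof.* Consider the joint law of $\xi$, the complete sets of generations earlier than that of $p$, and $S_p\cap[e-1]$. It is the law of $\xi$ multiplied by one factor for each decision, namely the probability of that decision given its own information. The factors for the decisions recorded in $I_{p,e}$ are functions of $I_{p,e}$. Conditioning on $I_{p,e}$ therefore leaves the law of $\xi$ given $\xi_1,\dots,\xi_{t(e)}$, multiplied by the factors of the earlier generations at elements after $e$. This is the distribution that a trial samples.

Thus, given $I_{p,e}$, the trials are independent copies of $(\alpha_{p,e},\beta_{p,e})$. They use fresh randomness, and earlier generations never read $S_p$. Hence the decision on $e$ is conditionally independent of the true $(\alpha_{p,e},\beta_{p,e})$.

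Let $\bar\alpha$ and $\bar\beta$ be the conditional means, and let $q$ be the conditional probability of $(0,0)$. If $q=1$, both costs vanish and Decide stops in Step 1. Otherwise $e$ is accepted with probability $\pi=(1-q^\ell)\bar\beta/(\bar\alpha+\bar\beta)$, and so
$$\mathsf E[v_{p,e}-u_{p,e}\mid I_{p,e}]=(1-\pi)\bar\beta-\pi\bar\alpha=q^\ell\bar\beta\ge0 .$$
Since $\bar\beta\le M(1-q)$ and $\ell q^{\ell-1}(1-q)\le1$, this is at most $Mq/\ell$. Taking expectations gives (6).

Integrality gives $\bar\alpha+\bar\beta\ge1-q$. The expected number of trials in a call to Decide is therefore at most
$$\ell+(1-q^\ell)\frac{M}{1-q}\le\ell(M+1).$$
Let $w_g$ be the supremum of the expected work of a call of generation at most $g$. By Wald's identity, $w_g\le\ell(M+1)(Nd^3w_{g-1}+w)$, where the overhead $w$ is polynomial in $N$ and $d$. There are at most $3d^2$ generations and $Nd^3$ top-level calls, which gives the stated bound. □

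Sampling errors do not compound through the recursion. Each cell balances against the randomized behavior that the earlier generations actually have.

### 3.3 From Balance to Near-Optimality

Let $F=d^{-3}\sum_p\mathsf E f(S_p)$ be the expected value of $f$ at the output, and let $\Delta=\sum_{p,e}\Delta_{p,e}$.

**Proposition 3.2.** *For every adapted set $S^*$,*
$$F\le\Big(1+\frac\gamma d\Big)^2\,\mathsf E f(S^*)+\frac{2\Delta}{d^2}.$$

*Proof.* By conditioning on its private randomness, we may assume that $S^*$ is a function of $\xi$. Write $f^*=\mathsf E f(S^*)$. For $X\subseteq E$, put $u_p(X)=\sum_{e\in X}u_{p,e}$ and $v_p(X)=\sum_{e\in X}v_{p,e}$. Define
$$\Phi=\sum_p\mathsf E\,v_p(E),\qquad Z=\sum_{j=1}^{d^2}\mathsf E\big[H_j(\emptyset)-\Theta(B_{j-1})\big].$$

Fix a realization, and list the acceptances of column $j$ by increasing row and then by increasing element. The numbers $u_{p,e}$ are the successive increments of $H_j$ along this list, with increment zero for a repeated element. In the same way, the $v_{p,e}$ are the successive increments of $G$ along the rejections of a row. In particular,
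$$\Phi=\sum_r\mathsf E\,G(B_r).$$
Deleting from either list the elements outside a set $X$ can only increase the remaining increments, by submodularity. Together with monotonicity, this gives

$$\sum_{p\text{ in column }j}u_p(X)\le H_j(X)-H_j(\emptyset),\qquad\sum_{p\text{ in row }r}v_p(X)\le G(B_r\cap X).\tag{7}$$

We first bound the cost of the algorithm. For $p=(r,j)$, apply the right inequality of (c) with $B=B_{j-1}$. Monotonicity and telescoping give
$$f(S_p)\le H_j(\emptyset)-\Theta(B_{j-1})+\sum_{r'\le r}u_{(r',j)}(E)+\sum_{j'\le j}v_{(r,j')}(E).$$
Sum this over all cells. The term $u_{(r,j)}(E)$ occurs $j+d-r$ times, and $v_{(r,j)}(E)$ occurs at most $r-j+1$ times. These two numbers add up to $d+1$, wherever the cell lies in the band. Proposition 3.1 gives $\mathsf E u_p(E)\le\mathsf E v_p(E)$, and each column has $d$ cells. Hence

$$d^3F\le dZ+(d+1)\Phi=d(Z+\Phi)+\Phi.\tag{8}$$

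Next we compare with $S^*$. The event $\{e\in S^*\}$ is determined by $I_{p,e}$, so Proposition 3.1 gives
$$\sum_p\mathsf E v_p(S^*)\le\sum_p\mathsf E u_p(S^*)+\Delta.$$
Split $v_p(E)=v_p(S^*)+v_p(E\setminus S^*)$ and use (7) to get
$$\Phi\le\sum_{j=1}^{d^2}\mathsf E\big[H_j(S^*)-H_j(\emptyset)\big]+\sum_{r=0}^{d^2+d-1}\mathsf E\,G(B_r\setminus S^*)+\Delta .$$
Pair column $j$ with row $j-1$. The left inequality of (c) says that
$$H_j(S^*)+G(B_{j-1}\setminus S^*)\le f(S^*)+\Theta(B_{j-1}).$$
There are $d$ unpaired rows, and by (5) each contributes at most $\gamma f^*$. Therefore

$$Z+\Phi\le\Psi:=(d^2+\gamma d)f^*+\Delta.\tag{9}$$

Finally, (b) and $H_j(\emptyset)\ge0$ give $Z\ge-(1-1/\gamma)\Phi$. So (9) implies $\Phi\le\gamma\Psi$, and (8) yields $d^3F\le(d+\gamma)\Psi$. Dividing by $d^3$ and using $\gamma\le d$ completes the proof. □

### 3.4 Choosing the Parameters

Take $d=\lceil5\gamma/\varepsilon\rceil$, so that $(1+\gamma/d)^2\le1+\varepsilon/2$. By (6), we have $\Delta\le d^3NM/\ell$. With $\ell=\lceil2dNM/\delta\rceil$, Proposition 3.2 gives

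$$F\le(1+\varepsilon/2)\,\mathsf E f(S^*)+\delta\quad\text{for every adapted }S^*.\tag{10}$$

*Proof of Theorem 1.3.* Put $f(S)=H(S)+G(E\setminus S)$, $H_B=H$, $\Theta=0$ and $\gamma=1$. Conditions (a)–(c) hold with $2M$ in place of $M$. Apply (10) and Proposition 3.1. □

*Proof of Theorem 1.1.* Run the Band Algorithm on the functions of Section 2, which can be evaluated in time polynomial in $N$. Replenish according to $y(S)$, where $S$ is its output. The first statement follows from (10) and Propositions 2.1, 2.2 and 3.1.

Now suppose that lead times are deterministic. We show that the sampling error can be charged to $F$ itself. Let $e=(i,n,t)$. If $t+L_i>T$, then $e$ lies in no $R_{os}$ and covers no stock pair, so $\Delta_{p,e}=0$.

Otherwise put $s=t+L_i$, and consider a realization in which $f(S_{p'})=0$ for every cell $p'$. By (4), no claim is blocked by any $E\setminus S_{p'}$, and no $S_{p'}$ covers a pair that belongs to no claim. There are two cases.

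- If $((i,n),s)$ belongs to a claim $(o,s)$, then this claim is attainable, $e\in R_{os}$, and $B_{p,e}\cap R_{os}=\emptyset$. Hence $\beta_{p,e}\ge1$.
- If $((i,n),s)$ belongs to no claim, then it is covered by $\{e\}$ but not by $A_{p,e}$, and it counts in every $H_B$. Hence $\alpha_{p,e}\ge1$.

Since $f$ takes nonnegative integer values, it follows that
$$\mathsf P(\alpha_{p,e}=\beta_{p,e}=0)\le\sum_{p'}\mathsf E f(S_{p'})=d^3F.$$
By (6), $2\Delta/d^2\le2d^4NMF/\ell$. Choose $\ell=\lceil8d^4NM/\varepsilon\rceil$. Propositions 2.1 and 3.2 then give $(1-\varepsilon/4)F\le(1+\varepsilon/2)\mathrm{OPT}$, and so $F\le(1+\varepsilon)\mathrm{OPT}$. The running time again follows from Proposition 3.1. □

## 4 The Poisson Model

We prove Theorem 1.2 by cutting time into long blocks and applying Theorem 1.1 to each block.

*Proof of Theorem 1.2.* Let $L=\max_iL_i$, and let $k\ge W$ be an integer chosen below. The symbol $\Lambda$ denotes a quantity bounded by a fixed power of $W$. It does not depend on $k$ and may change from line to line. Let $D_i(x)$ and $Y_i(x)$ be the cumulative demand and the cumulative replenishment placed for item $i$ by time $x$. Both are zero for $x<0$.

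*A lower bound.* At time $x\ge L_i$, the cost rate is at least 1 unless $D_i(x)=Y_i(x-L_i)$. Given the history at time $x-L_i$, the demand still to come by time $x$ is Poisson with mean at least $1/W$. It contains an independent Poisson summand of mean $1/W$, so it takes no value with probability above $\exp(-1/W)$. Thus

$$C^*\ge1-\exp(-1/W)\ge\frac1{2W}.\tag{11}$$

*The block instance.* Consider a time interval of length $k^3$, starting with no stock. Use $T=k^4$ periods, where period $s$ corresponds to time $(s-1)/k$. The arrivals up to that time are known in period $s$ and count as having arrived. Lead times are $kL_i$ periods, and only the first $U=k^7$ orders are kept. Let $V$ be the optimal cost of this instance divided by $k$.

Say that the block *overflows* if more than $U$ orders arrive in it. The second moment of the number of arrivals is at most $\Lambda k^6$, so overflow has probability at most $\Lambda/k^8$. We claim that

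$$V\le k^3C^*+\Lambda k^2.\tag{12}$$

Take a continuous-time policy $Y$ with average cost at most $C^*+k^{-3}$. By averaging over starting times, there is a time $x$ for which $1/k$ times the sum of its expected cost rates at the times $x+(s-1)/k$, $1\le s\le T$, is at most $k^3C^*+2$. For the block starting at $x$, use the plan
$$y_{it}=\min\big\{U,\ \big(Y_i(x+(t-1)/k)-D_i(x)\big)^+\big\},\qquad 1\le t\le T.$$
The history up to $x$ is independent of the block's demand. It therefore acts as private randomness, and this is a valid policy for the block instance.

Suppose that there is no overflow. At grid times from $x+L$ onward, each order of the block has the same units available as under $Y$, and the block has no more unassigned stock. So its cost rate is no larger. Before $x+L$, the block still has no more unassigned stock, and the rest of its cost rate is at most $\Lambda$ times the number of its arrivals so far. This adds at most $\Lambda$ in expectation. On overflow, the cost rate is at most $\Lambda k^7$, which adds at most $k^3\cdot\Lambda k^7/k^8=\Lambda k^2$. This proves (12).

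*The policy.* Start a new block at each multiple of $k^3$. In each block, run the policy of Theorem 1.1 for deterministic lead times, with accuracy $\varepsilon/2$, on a virtual copy of the block instance.

Consider the block starting at $x$. For $0\le w<k^3$, let $y_i(w)$ be the virtual plan, held constant between grid times, and let $X_i(w)=D_i(x+w)-D_i(x)$. Between grid times the virtual supply is constant, and each arrival raises the virtual cost rate by at most $\Gamma$. The expected integral of the virtual cost rate over the block is therefore at most $(1+\varepsilon/2)V+\Lambda k^2$.

The real system uses
$$Y_i(x+w)=\max\Big\{Y_i(x-),\ \ D_i(x+w-L+L_i),\ \ D_i(x)+\min\{y_i(w),\,X_i(w)+k\}\Big\}.$$
This is nondecreasing and non-anticipating. By induction over blocks, $Y_i\le D_i+k$ at all times. The middle term ensures that no order waits longer than $L$. Hence the real cost rate is always at most $\Lambda(k+Q)$, where $Q$ is the number of arrivals in the preceding $L$ time units.

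Call the time $x+w$ *good* if:

1. $w\ge L$;
2. $Q\le k$;
3. $X_i(w-L)\ge k$ for every $i$;
4. the block does not overflow.

At a good time, all orders from earlier blocks are complete, and $Y_i(x-)-D_i(x)\le k\le X_i(w-L)$. So the real supply of item $i$ in excess of $D_i(x)$ is the projection of the virtual supply $y_i(w-L_i)$ onto the interval
$$[\,X_i(w-L),\ X_i(w-L_i)+k\,].$$
The upper endpoint is at least $X_i(w)$, so lowering a supply to it removes only unassigned stock. Raising the supplies to their lower endpoints completes every order that arrived by time $x+w-L$, and affects no other unit. Thus the real cost rate at a good time is at most the virtual one.

It remains to bound the expected cost incurred in a block at times that are not good. We charge each such time to the first condition that fails.

1. Times with $w<L$ contribute at most $\Lambda k$.
2. We have $\mathsf E[(k+Q)\mathbf 1\{Q>k\}]\le2\,\mathsf E[Q^2]/k$, so the second condition contributes at most $\Lambda k^2$.
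3. The expected time until $X_i$ reaches $k$ is $k/\lambda_i$, and the cost rate is now at most $\Lambda k$. So the third condition contributes at most $\Lambda k^2$.
4. Overflow contributes at most $k^3\cdot\Lambda k/k^8$.

Combining these bounds with (12), the long-run average cost is at most $(1+\varepsilon/2)C^*+\Lambda/k$. Take $k=\lceil4\Lambda W/\varepsilon\rceil$ for this last $\Lambda\ge1$. By (11), the average cost is at most $(1+\varepsilon)C^*$. Both $T$ and $U$ are polynomial in $W/\varepsilon$, so Theorem 1.1 gives the bound on computation. □

## 5 Discussion

FCFS matters because it fixes the sets $K_o$ independently of the policy. If allocation must also be optimized, a standard reduction rules out an analogue of Theorem 1.1. Take a cubic graph with $\nu$ vertices and a single period with zero capacities. Create an item with one unit in stock for each edge, and an order for each vertex that asks for its three edges. Let $h_i=1$ and $b_o=3$, so that $\kappa=1$. The filled orders form an independent set $J$, and the cost is $9\nu/2-6|J|$. Some independent set has size at least $\nu/4$, so an approximation scheme for the cost would give one for maximum independent set in cubic graphs. That problem is APX-complete (Alimonti and Kann 2000).

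The additive term for random lead times cannot be removed. Take one item, three periods, no initial stock, and one unit demanded in period 3. Normally the replenishments of periods 1 and 2 both arrive in period 3, and that of period 3 arrives too late. In one instance, the first replenishment arrives early with a tiny probability. In another, the second arrives too late with a tiny probability. Neither event is known in period 1. Both instances have $\mathrm{OPT}=0$, but they require opposite decisions in period 1. Any finite sequence of normal samples has positive probability in both, so no algorithm can achieve zero expected cost in both.

Finally, our running times are polynomial in the magnitudes $U$ and $\Gamma$, and not in their logarithms. In this respect they are pseudopolynomial, like the algorithms of Bolandnazar et al. (2015) for base-stock levels. The exponent is large, and we make no claim of practical speed. We do not know whether the running time can be made polynomial in $1/\varepsilon$, or whether $\kappa$ can be removed from the exponent. The general model of Lu and Song also allows independent lead times that cross one another, and our results do not cover that case.
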